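# Identifying Error Distributions From Four Replicates With Arbitrary Locations and Mean-Independent Log Scales

Claude

*Autonomous unpublished manuscript*

Hart and Cañette (2011) showed that four replicates identify the error distribution in a location-scale random effects model whose effects are independent of the errors. We show that independence can be replaced by a single first-moment condition: the log scale is mean independent of the standardized residuals. The location may depend on the errors in any way. The errors must be independent, with mean zero and finite variances, but need not be identically distributed. We impose two regularity conditions on their distributions, both satisfied by any square-integrable density with a nonvanishing or analytic characteristic function. An explicit example shows that three replicates do not suffice in this model. For identically distributed errors with slightly more than two moments, we also construct an estimator that is consistent with four replicates, arbitrary fixed locations, and fixed scales obeying a mild growth condition. No such estimator exists with three replicates.

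**Key Words:** Characteristic function; Fixed effects; Identifiability; Mellin transform; Minimum distance estimation.

## 1. INTRODUCTION

Many experiments produce thousands of datasets, each containing only a few observations. When the datasets share a distributional shape but not a center or a spread, a natural model is

$$X_{ij}=\mu_i+\sigma_i\epsilon_{ij},\qquad i=1,\dots,p,\quad j=1,\dots,n, \tag{1.1}$$

with $\sigma_i>0$. Hart and Cañette (2011), henceforth HC, took the errors to be independent and identically distributed (iid) with mean 0 and variance 1, and the pairs $(\mu_i,\sigma_i)$ to be iid and independent of the errors. Their Theorem 2 states that the error distribution is identifiable for $n\ge4$, provided $\log\sigma_i$, $\epsilon_{i1}$ and $\log|\epsilon_{i1}-\epsilon_{i2}|$ are absolutely continuous and their characteristic functions (cf's) have countably many zeros. The proof finds the distribution of $\sigma_i$ and then removes it by deconvolution. Both steps require $\sigma_i$ to be independent of the errors.

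This article asks whether four replicates still identify the error distribution without that independence. Consider one dataset and drop the index $i$. Define

$$R=\Big\{\sum_{j}(\epsilon_j-\bar\epsilon)^2\Big\}^{1/2},\qquad \Theta=\frac{(\epsilon_1-\bar\epsilon,\dots,\epsilon_n-\bar\epsilon)}{R},\qquad S=\sigma R,$$

with $\Theta=0$ if $R=0$. Both $S$ and $\Theta$ are observable, being the length and direction of the vector of residuals $X_j-\bar X$. Our assumptions are these:

**B1.** The errors $\epsilon_1,\dots,\epsilon_n$ are independent, with distributions $F_1,\dots,F_n$ and cf's $\psi_1,\dots,\psi_n$. They have mean 0 and finite positive variances, and $\operatorname{Var}(\epsilon_1)=1$.

**B2.** $E|\log\sigma|<\infty$ and $E(\log\sigma\mid\Theta)=E\log\sigma$.

Nothing is assumed about $\mu$. Assumption B2 holds whenever $\log\sigma$ is integrable and has constant regression on the errors. An example is $\log\sigma=g(\epsilon_1,\dots,\epsilon_n)Z$, where $g$ is any integrable function of the errors and $Z$ is independent of them with mean 0.

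For constant $\sigma$, identifiability goes back to Reiersøl (1950) and Kotlarski (1967), and estimators were developed by Li and Vuong (1998) and Neumann (2007), among others. Schennach (2004) showed that in this additive model one of two measurement errors need only satisfy a conditional mean restriction. Evdokimov and White (2012) allowed the cf's to have zeros, and Luo (2026) treated data consisting of two order statistics. For random $\sigma$, Liu (2020) used Mellin transforms to identify the scale distribution when the errors are Gaussian and independent of the effects.

An older literature, including Prokhorov (1965) and Zinger and Kagan (1977), recovers a distribution up to location and scale from the law of $\Theta$ alone. Such results need no assumption on the effects. To our knowledge, however, the general published results of this kind require at least six replicates, along with conditions on the error distribution.

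Our contributions are the following.

- **C1.** Under B1, B2 and two regularity conditions on the errors (R1 and R2 below), four replicates identify all four error distributions (Theorem 1).
- **C2.** If $\sigma$ is independent of the errors, then B2, R1 and R2 can be replaced by the condition that no $\psi_j$ vanishes throughout an interval (Theorem 2). This contains the theorem of HC.
- **C3.** Four is the smallest possible number of replicates in both results (Theorem 3).
- **C4.** For iid errors satisfying R1, R2 and a moment condition, we give an estimator that is consistent for $n=4$, arbitrary locations, and any fixed scales with $|\log\sigma_i|=O(i^r)$ for some $r<1/2$. No estimator has this property when $n=3$ (Theorems 4 and 5).

The main result is C1. The argument of HC already uses only differences, so the essential gain concerns $\sigma$ rather than $\mu$. The first step of our proof is Schennach's device applied to logged absolute differences. For iid errors it yields only the modulus of the cf, and so says nothing about asymmetry. The new step recovers the phase without deconvolving the scale.

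Section 2 proves the identifiability results, Section 3 gives the example for $n=3$, and Section 4 treats estimation. Section 5 discusses what remains open.

## 2. IDENTIFIABILITY WITH FOUR REPLICATES

Throughout this section $n=4$. For larger $n$ the results apply to each set of four replicates that includes the first. Let $\Delta=(X_1-X_2,X_1-X_3,X_1-X_4)$, which determines $(\Theta,S)$. An asterisk marks quantities belonging to a second, competing model.

### 2.1 MEAN-INDEPENDENT LOG SCALES

Let $\tilde\epsilon_j$ be an independent copy of $\epsilon_j$. The regularity conditions, imposed for every $j$, are as follows.

**R1.** There are constants $C<\infty$ and $\gamma>2/3$ such that $P(|\epsilon_j-\tilde\epsilon_j|\le\delta)\le C\delta^\gamma$ for all $\delta>0$.

**R2.** For each real $t$ there is an integer $k\ge0$ such that $E|\epsilon_j|^k<\infty$ and $\psi_j^{(k)}(t)\ne0$.

Condition R1 holds with $\gamma=1$ if $F_j$ has a square-integrable density, since $\epsilon_j-\tilde\epsilon_j$ then has a bounded density. Condition R2 holds if $\psi_j$ has no real zeros, and also if $F_j$ has a finite moment generating function near 0. By Taylor's theorem, R2 implies that the real zeros of $\psi_j$ are isolated.

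**Theorem 1.** *Let two models satisfy B1 and B2, and let the first satisfy R1 and R2. If $\Delta$ and $\Delta^*$ have the same distribution, then $F_j^*=F_j$ for $j=1,\dots,4$.*

The competing model is not required to satisfy R1 or R2. The theorem follows from a statement about the errors alone, which also suggests the estimator of Section 4.

**Proposition 1.** *Let two error vectors satisfy B1, and let the first satisfy R1 and R2. Suppose that $E|\log R^*|<\infty$ and that, for every bounded Borel function $h$,*

$$Eh(\Theta)=Eh(\Theta^*),\qquad \operatorname{Cov}\{h(\Theta),\log R\}=\operatorname{Cov}\{h(\Theta^*),\log R^*\}. \tag{2.1}$$

*Then $F_j^*=F_j$ for $j=1,\dots,4$.*

### 2.2 TWO LEMMAS

For complex $s$ and $k\in\{0,1\}$, write $[x]_k^s=|x|^s(\operatorname{sgn}x)^k$ when $x\ne0$, and set $[0]_k^s=0$. A finite signed measure on $\mathbb R\setminus\{0\}$ is determined by its integrals of $[x]_0^{\mathrm i\tau}$ and $[x]_1^{\mathrm i\tau}$, $\tau\in\mathbb R$. Indeed, their half-sum and half-difference are the Fourier transforms, in the variable $\log|x|$, of its restrictions to the two half-lines. We call this fact *Mellin uniqueness*.

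**Lemma 1.** *Let $Y$ and $Y^*$ be integrable. If $E[Y]_k^{\mathrm i\tau}=E[Y^*]_k^{\mathrm i\tau}$ for $k=0,1$ and all real $\tau$ near 0, then $Y$ and $Y^*$ have the same distribution.*

*Proof.* The function $E[Y]_k^s-E[Y^*]_k^s$ is holomorphic on $0<\operatorname{Re}s<1$ and continuous on the closed strip. It vanishes on a segment of the boundary, so by Schwarz reflection and the identity theorem it vanishes on the whole closed strip. By Mellin uniqueness the two distributions agree off 0, and hence everywhere. ∎

**Lemma 2.** *Let $\epsilon_1,\epsilon_2$ be independent, have finite variances, and satisfy R1. Then*

$$E\big\{(1+|\epsilon_1|)\,|\epsilon_1-\epsilon_2|^{r}\big\}<\infty\qquad\text{for }-3\gamma/4<r\le1 .$$

*Proof.* For $0\le r\le1$ this follows from the finite variances.

For negative $r$, let $p_m$ and $q_m$ be the probabilities that $\epsilon_1$ and $\epsilon_2$ fall in $[m\delta,(m+1)\delta)$. By R1, both $\sum p_m^2$ and $\sum q_m^2$ are at most $C\delta^\gamma$. Therefore

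$$P(|\epsilon_1-\epsilon_2|\le\delta)\le\sum_m p_m(q_{m-1}+q_m+q_{m+1})\le3C\delta^\gamma .$$

Put $q(x)=P(|x-\epsilon_2|\le\delta)$. Then $q(x)^2\le P(|\epsilon_2-\tilde\epsilon_2|\le2\delta)\le C(2\delta)^\gamma$. The Cauchy–Schwarz inequality gives

$$E\big\{(1+|\epsilon_1|)\,I(|\epsilon_1-\epsilon_2|\le\delta)\big\}\le\big\{E(1+|\epsilon_1|)^2\big\}^{1/2}\Big\{\sup_xq(x)\;Eq(\epsilon_1)\Big\}^{1/2}=O(\delta^{3\gamma/4}).$$

Summing over dyadic ranges of $|\epsilon_1-\epsilon_2|$ completes the proof. ∎

In particular, B1 and R1 imply that each $\log|\epsilon_j-\epsilon_l|$, $j\neq l$, has finite moments of all orders. The same is true of $\log R$, because $R^2\ge(\epsilon_1-\epsilon_2)^2/2$ and $ER^2<\infty$.

### 2.3 PROOFS OF THEOREM 1 AND PROPOSITION 1

*Proof of Theorem 1.* The pairs $(\Theta,S)$ and $(\Theta^*,S^*)$ have the same distribution. Since $\log S=\log\sigma+\log R$ is integrable, so are $\log S^*$ and $\log R^*=\log S^*-\log\sigma^*$. By B2, in each model,

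$$\operatorname{Cov}\{h(\Theta),\log S\}=\operatorname{Cov}\{h(\Theta),\log R\}.$$

Thus (2.1) holds and Proposition 1 applies. ∎

*Proof of Proposition 1.* Multiply the starred errors by the constant $\lambda>0$ that makes $E\log R^*=E\log R$. This preserves (2.1). We show that, after this rescaling, $F_j^*=F_j$ for every $j$. The variance normalization in B1 then forces $\lambda=1$. That normalization is not used elsewhere, so the four indices play symmetric roles below.

For $j\ne l$ we have $\log|\epsilon_j-\epsilon_l|=\log R+\log|\Theta_j-\Theta_l|$. The last term is integrable in the first model, and therefore also in the second. It follows that $\log|\epsilon_j^*-\epsilon_l^*|$ is integrable and that, for bounded $h$,

$$Eh(\Theta)=Eh(\Theta^*),\qquad E\{h(\Theta)\log|\epsilon_j-\epsilon_l|\}=E\{h(\Theta^*)\log|\epsilon_j^*-\epsilon_l^*|\}. \tag{2.2}$$

By truncation, (2.2) extends to every complex-valued $h$ for which the expectations converge absolutely. Note that any function of the errors that is invariant to location and to positive scale is a function of $\Theta$.

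Let $U=\epsilon_1-\epsilon_2$ and $V=\epsilon_3-\epsilon_4$, and define

$$a_k(s)=E[U]_k^s,\qquad b(s)=E|V|^s .$$

**Step 1: pairwise differences.** Take $h=[U]_k^{\mathrm i\tau}|V|^{-\mathrm i\tau}$ in (2.2). The first identity gives

$$a_k(\mathrm i\tau)\,b(-\mathrm i\tau)=a_k^*(\mathrm i\tau)\,b^*(-\mathrm i\tau). \tag{2.3}$$

The second, with $k=0$ and weight $\log|U|$, gives

$$\Big\{\frac{d}{d\tau}a_0(\mathrm i\tau)\Big\}\,b(-\mathrm i\tau)=\Big\{\frac{d}{d\tau}a_0^*(\mathrm i\tau)\Big\}\,b^*(-\mathrm i\tau).$$

For $\tau$ near 0 we may divide this by (2.3) with $k=0$. Hence $a_0(\mathrm i\tau)$ and $a_0^*(\mathrm i\tau)$ have the same logarithmic derivative. Both equal 1 at $\tau=0$, so they agree near 0. Equation (2.3) now gives $b(\mathrm i\tau)=b^*(\mathrm i\tau)$, and then $a_1(\mathrm i\tau)=a_1^*(\mathrm i\tau)$, near 0. By Lemma 1, $U$ and $U^*$ have the same distribution.

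The argument applies to every pair of indices, so

$$\psi_j\overline{\psi_l}=\psi_j^*\overline{\psi_l^*},\qquad j\ne l. \tag{2.4}$$

For distinct $j,l,m$ we have $|\psi_j|^2\,\psi_l\overline{\psi_m}=(\psi_j\overline{\psi_m})(\psi_l\overline{\psi_j})$. The zeros of $\psi_l\psi_m$ are isolated, so (2.4) and continuity imply $|\psi_j^*|^2=|\psi_j|^2$. In other words, $\epsilon_j^*-\tilde\epsilon_j^*$ is distributed as $\epsilon_j-\tilde\epsilon_j$. The starred errors therefore satisfy R1. By Fubini's theorem they also have every finite moment that the corresponding unstarred errors have.

**Step 2: the regression of $\epsilon_1$ on $U$.** Define

$$A_k(s)=E\{\epsilon_1[U]_k^s\},\qquad B(s)=E\{\epsilon_3|V|^s\}.$$

Lemma 2 now applies to both models. Thus $a_k,b,A_k,B$ and their starred versions are holomorphic on

$$\Sigma=\{s:-3\gamma/4<\operatorname{Re}s<1\},$$

and may be differentiated there under the expectation. Step 1 gives $a_k=a_k^*$ and $b=b^*$ on $\Sigma$. Because $\gamma>2/3$, the strip contains the line $\operatorname{Re}s=-1/2$.

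Let $s$ lie on this line and put $z=-1-s$, which lies on it too. The function

$$h=(\epsilon_1-\epsilon_3)\,[U]_k^s\,|V|^z$$

is location invariant and homogeneous of degree $1+s+z=0$, so it is a function of $\Theta$. By independence of $(\epsilon_1,\epsilon_2)$ and $(\epsilon_3,\epsilon_4)$, the following expectations converge absolutely in both models:

$$Eh=A_k(s)b(z)-a_k(s)B(z),\qquad E\{h\log|V|\}=A_k(s)b'(z)-a_k(s)B'(z).$$

Set $\alpha_k=A_k-A_k^*$ and $\beta=B-B^*$. Then (2.2) yields

$$\alpha_k(s)\,b(z)=a_k(s)\,\beta(z),\qquad \alpha_k(s)\,b'(z)=a_k(s)\,\beta'(z). \tag{2.5}$$

Taking $k=0$ and eliminating $\alpha_0(s)$, we obtain

$$a_0(s)\,\{\beta'(z)b(z)-\beta(z)b'(z)\}=0 .$$

Since $a_0(0)=1$, the zeros of $a_0$ are isolated. Hence $\beta'b-\beta b'$ vanishes on the line $\operatorname{Re}z=-1/2$, and so on all of $\Sigma$. As $b(0)=1$, the ratio $\beta/b$ is constant near 0. Its value is $\beta(0)=E\epsilon_3-E\epsilon_3^*=0$.

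Thus $\beta\equiv0$ on $\Sigma$. The zeros of $b$ are also isolated, so (2.5) gives $\alpha_0\equiv\alpha_1\equiv0$. By Mellin uniqueness, the signed measures $E\{\epsilon_1I(U\in\cdot)\}$ and $E\{\epsilon_1^*I(U^*\in\cdot)\}$ coincide. Taking their Fourier transforms,

$$\psi_1'\,\overline{\psi_2}=(\psi_1^*)'\,\overline{\psi_2^*}. \tag{2.6}$$

**Step 3: recovery of the cf.** Dividing (2.6) by (2.4) shows that $\psi_1$ and $\psi_1^*$ have the same logarithmic derivative wherever $\psi_1\psi_2\ne0$. The zeros of $\psi_2$ are isolated, so $\psi_1^*/\psi_1$ is constant on each component of $\{t:\psi_1(t)\ne0\}$.

We pass through the zeros of $\psi_1$ by matching derivatives, in the spirit of Evdokimov and White (2012). Let $t_0$ be such a zero, and let $c_-$ and $c_+$ be the constants on its two sides. Choose $k$ as in R2. By Step 1, both cf's are $k$ times continuously differentiable, and therefore

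$$c_-\psi_1^{(k)}(t_0)=(\psi_1^*)^{(k)}(t_0)=c_+\psi_1^{(k)}(t_0).$$

So $c_-=c_+$. Each bounded interval contains finitely many zeros, and the constant near the origin is 1. Hence $\psi_1^*=\psi_1$. By symmetry the same holds for every index. ∎

### 2.4 INDEPENDENT SCALES

Conditions R1 and R2 do not follow from the hypotheses of HC. When the scale is independent of the errors they are not needed. The next result sharpens the argument of HC by means of Lemma 1.

**Theorem 2.** *Let two models satisfy B1, and suppose that in each the scale is independent of the errors. If $\Delta$ and $\Delta^*$ have the same distribution, then $(\epsilon_1-\epsilon_2,\epsilon_1-\epsilon_3,\epsilon_1-\epsilon_4)$ has the same distribution in both models. If, in addition, no $\psi_j$ vanishes throughout an interval, then $F_j^*=F_j$ for $j=1,\dots,4$.*

The distribution of $\sigma$ is arbitrary here, and the errors may be discrete.

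*Proof.* Let $m(\tau)=E\sigma^{\mathrm i\tau}$. Since $P(U\ne0)$ and $P(V\ne0)$ are positive, for small $\tau$ and $\omega$ we have

$$\frac{E\{[X_1-X_2]_0^{\mathrm i\tau}\,[X_3-X_4]_0^{\mathrm i\omega}\}}{E[X_1-X_2]_0^{\mathrm i\tau}\;E[X_3-X_4]_0^{\mathrm i\omega}}=\frac{m(\tau+\omega)}{m(\tau)\,m(\omega)}.$$

Thus $q=m^*/m$ satisfies $q(\tau+\omega)=q(\tau)q(\omega)$ near 0. It is continuous and satisfies $q(-\tau)=\overline{q(\tau)}$, so $q(\tau)=\lambda^{\mathrm i\tau}$ near 0 for some $\lambda>0$.

Let $Y=\sum u_j\epsilon_j$ with $\sum u_j=0$. Then $\sigma Y$ is a function of $\Delta$, which gives $m(\tau)E[Y]_k^{\mathrm i\tau}=m^*(\tau)E[Y^*]_k^{\mathrm i\tau}$. By Lemma 1, $Y$ is distributed as $\lambda Y^*$. The Cramér–Wold theorem shows that the two vectors of error differences agree in distribution up to the factor $\lambda$. Since $\operatorname{Cov}(\epsilon_1-\epsilon_2,\epsilon_1-\epsilon_3)=1$ in both models, $\lambda=1$.

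The rest is the classical argument of Reiersøl and Kotlarski. Let $\chi_j=\psi_j^*/\psi_j$ on the dense open set $\Omega_j=\{\psi_j\ne0\}$. By the first part,

$$\chi_1(t)\chi_2(u)\chi_3(-t-u)=1$$

wherever the three factors are defined. The errors have mean zero, so $\chi_2'(0)=0$. Differentiating in $u$ at 0 therefore shows that $\chi_3=1$ on some interval $(-\delta,\delta)$.

Consequently $\chi_1(t)\chi_2(u)=1$ whenever $t\in\Omega_1$, $u\in\Omega_2$ and $|t+u|<\delta$. As $\Omega_2$ is dense, $\chi_1$ takes equal values at any two points of $\Omega_1$ less than $\delta$ apart. As $\Omega_1$ is dense, $\chi_1\equiv1$, and $\psi_1^*=\psi_1$ by continuity. The other indices are treated in the same way. ∎

## 3. THREE REPLICATES ARE NOT ENOUGH

We now show that both theorems fail for $n=3$, even with iid symmetric errors and independent scales. Let $F_U$ be the uniform distribution on $[-\sqrt3,\sqrt3]$, and put $\kappa=\sqrt{3/2}$.

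**Theorem 3.** *The function $\tanh(\kappa t)/(\kappa t)$ is the cf of a distribution $F_T$. Both $F_U$ and $F_T$ have mean 0 and variance 1 and satisfy R1 and R2. The following two models give the same distribution of $(X_1-X_2,X_1-X_3)$:*

- *(U) The errors are iid $F_U$ and $\sigma=W/\sqrt2$, where $W$ is independent of the errors and has density $8w^3/\sinh(\pi w)$, $w>0$.*
- *(T) The errors are iid $F_T$ and $\sigma=1$.*

*If in each model $\mu=Z-\sigma\bar\epsilon$, with $Z$ an independent standard normal variable, then the distributions of $(X_1,X_2,X_3)$ also coincide.*

*Proof.* We start from the classical integral

$$\tanh t=2\int_0^\infty\frac{\sin(2wt)}{\sinh(\pi w)}\,dw. \tag{3.1}$$

Writing $u(t)=(\sin t)/t$, we get

$$\frac{\tanh t}{t}=\int_0^\infty u(2wt)\,\frac{4w}{\sinh(\pi w)}\,dw .$$

Letting $t\to0$ shows that the weight integrates to 1. So $(\tanh t)/t$ is the cf of a scale mixture of centered uniform distributions, and its expansion $1-t^2/3+2t^4/15-\cdots$ shows that $F_T$ has variance 1. This cf is square integrable and has no real zeros, while $F_U$ has a bounded density and bounded support. Hence R1 and R2 hold for both distributions.

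When $a+b+c=0$, the addition formulas give

$$\tanh a+\tanh b+\tanh c=-\tanh a\,\tanh b\,\tanh c,$$

$$\sin2a+\sin2b+\sin2c=-4\sin a\,\sin b\,\sin c .$$

Sum (3.1) over $t=a,b,c$, apply these two identities, and divide by $-abc$. The result is

$$\frac{\tanh a}{a}\,\frac{\tanh b}{b}\,\frac{\tanh c}{c}=\int_0^\infty u(wa)\,u(wb)\,u(wc)\,\frac{8w^3}{\sinh(\pi w)}\,dw. \tag{3.2}$$

By continuity (3.2) also holds when $abc=0$. At the origin it shows that the stated density of $W$ integrates to 1.

Now replace $(a,b,c)$ by $\kappa(a,b,c)$. The left side becomes $E\exp\{\mathrm i(aX_1+bX_2+cX_3)\}$ under (T). Since $\kappa w=\sqrt3\,(w/\sqrt2)$, the right side is the same expectation under (U). The differences therefore have the same distribution.

With the stated $\mu$ we have $X_j=Z+\sigma(\epsilon_j-\bar\epsilon)$, and the last assertion follows. ∎

The two models are very different. Model (U) is heteroscedastic with error kurtosis $9/5$, while model (T) is homoscedastic with error kurtosis $36/5$.

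The example also bears on the homoscedasticity test of HC, which uses four replicates. With three, any test based on differences that has level $\alpha$ for every error distribution has power at most $\alpha$ against (U).

## 4. ESTIMATION WITH FIXED EFFECTS

We return to the $p$ datasets of (1.1) and take the errors to be iid with distribution $F$, mean 0 and variance 1. Proposition 1 makes no reference to a distribution for the scales. It therefore leads to an estimator that works even when the scales are constants whose empirical distribution has no limit.

### 4.1 A MINIMUM DISTANCE ESTIMATOR

Let $n=4$. For iid errors with distribution $G$ and for $w\in\mathbb R^4$, define

$$\xi_G(w)=Ee^{\mathrm iw\cdot\Theta},\qquad \zeta_G(w)=E\big[\{e^{\mathrm iw\cdot\Theta}-\xi_G(w)\}\log R\big].$$

Their empirical counterparts are

$$\hat\xi(w)=\frac1p\sum_{i=1}^pe^{\mathrm iw\cdot\Theta_i},\qquad \hat\zeta(w)=\frac1p\sum_{i=1}^p\{e^{\mathrm iw\cdot\Theta_i}-\hat\xi(w)\}\log S_i .$$

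Write $\Gamma_G=(\xi_G,\zeta_G)$ and $\hat\Gamma=(\hat\xi,\hat\zeta)$. Let $\|\cdot\|$ be the $L^2$ norm with respect to the standard normal distribution on $\mathbb R^4$.

For $K=1,2,\dots$, let $\mathcal C_K$ consist of the distributions $G$ with mean 0 and variance 1 for which

$$E|\epsilon_1|^{2+1/K}\le K,\qquad E(\log|\epsilon_1-\epsilon_2|)^2\le K .$$

These classes increase with $K$. Fix a weakly dense sequence in each nonempty class.

To define the estimator, take the smallest $K$ whose sequence contains a $G$ with $\|\hat\Gamma-\Gamma_G\|<1/\log p$, and let $\hat F$ be the first such $G$. If there is no such $K$, let $\hat F$ be standard normal. This is a version of the minimum distance method of Wolfowitz (1957).

### 4.2 CONSISTENCY

**Theorem 4.** *Let $n=4$. Suppose that $F$ satisfies R1 and R2 and has a finite absolute moment of some order greater than 2. Let the vectors $(\sigma_i,\epsilon_{i1},\dots,\epsilon_{i4})$, $i\ge1$, be independent, let each satisfy B2, and assume that*

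$$\frac{(\log p)^2}{p^2}\sum_{i=1}^pE(\log\sigma_i)^2\to0. \tag{4.1}$$

*Then, whatever the locations $\mu_i$, we have $\sup_x|\hat F(x)-F(x)|\to0$ in probability as $p\to\infty$.*

Nonrandom scales satisfy B2 automatically. They satisfy (4.1) if $|\log\sigma_i|=O(i^r)$ for some $r<1/2$.

*Proof.* We first bound the sampling error. Put $e_i(w)=e^{\mathrm iw\cdot\Theta_i}-\xi_F(w)$ and $\rho_p^2=p^{-2}\sum_iE(\log S_i)^2$. By (4.1) and Lemma 2, $\rho_p=o(1/\log p)$. We have

$$\hat\xi-\xi_F=\bar e,\qquad \hat\zeta=\frac1p\sum_ie_i\log S_i-\bar e\cdot\frac1p\sum_i\log S_i .$$

Here $E\|\bar e\|^2\le1/p$. The terms $e_i\log S_i$ are independent, and by B2 each has mean $\zeta_F$. Since $|e_i|\le2$, their average has mean squared error at most $4\rho_p^2$. By the Cauchy–Schwarz inequality, the last term has expected norm at most $\rho_p$. Hence

$$E\|\hat\Gamma-\Gamma_F\|\le p^{-1/2}+3\rho_p=o(1/\log p). \tag{4.2}$$

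Next, each $\mathcal C_K$ is weakly compact. It is tight, its two inequalities pass to weak limits by lower semicontinuity, and its first two moments do so by uniform integrability.

The map $G\mapsto\Gamma_G$ is continuous on $\mathcal C_K$. To see this, note that $R>0$ almost surely under every $G\in\mathcal C_K$, so weak convergence within the class implies convergence in distribution of $(\Theta,\log R)$. Also $E(\log R)^2$ is bounded over the class, because $R^2\ge(\epsilon_1-\epsilon_2)^2/2$ and $ER^2=3$. Thus $\Gamma_G(w)$ converges pointwise and boundedly, and hence in norm.

By Lemma 2 and the moment assumption, $F\in\mathcal C_{K_0}$ for some $K_0$. Suppose $G\in\mathcal C_{K_0}$ and $\|\Gamma_G-\Gamma_F\|=0$. Continuity in $w$ and uniqueness of Fourier transforms give (2.1), so $G=F$ by Proposition 1. By compactness, $\|\Gamma_G-\Gamma_F\|$ is bounded away from 0 on the part of $\mathcal C_{K_0}$ outside any weak neighborhood of $F$.

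By (4.2), $\|\hat\Gamma-\Gamma_F\|<1/\log p$ with probability tending to 1. On this event, continuity shows that some member of the dense sequence in $\mathcal C_{K_0}$ satisfies the same strict inequality. Then $\hat F\in\mathcal C_{K_0}$ and $\|\Gamma_{\hat F}-\Gamma_F\|<2/\log p$. Therefore $\hat F\to F$ weakly, in probability. Condition R1 makes $F$ continuous, so the convergence is uniform. ∎

### 4.3 IMPOSSIBILITY WITH THREE REPLICATES

The last part of Theorem 3 uses locations that depend on the errors. Nonrandom locations are enough to rule out consistent estimation.

**Theorem 5.** *Let $n=3$. No sequence of estimators converges weakly to $F$, in probability, for both $F=F_U$ and $F=F_T$ and for every nonrandom sequence $(\mu_i,\sigma_i)$ with $\sup_pp^{-1}\sum_{i\le p}(\log\sigma_i)^2<\infty$.*

*Proof.* Let $Y^U$ and $Y^T$ denote $\sigma(\epsilon_1,\epsilon_2,\epsilon_3)$ under (U) and (T). Their differences have the same distribution, so they can be coupled to satisfy $Y^U=Y^T+D\,(1,1,1)$ for a real random variable $D$.

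Add to every coordinate of each vector a common independent location, uniform on $[0,L]$. The total variation distance between the two resulting distributions is at most $E\min(1,|D|/L)$. Choose $L_i$ so that this bound is at most $2^{-i-1}$.

Now generate independent datasets with $\mu_i$ uniform on $[0,L_i]$, using either (U) throughout or (T) throughout. For every $p$, the two distributions of the data are within total variation distance $1/2$.

In both cases the effects are independent of the errors. They satisfy the condition of the theorem almost surely, by the strong law of large numbers. Conditioning on the effects and using dominated convergence, an estimator with the stated property would converge to $F_U$ in the first case and to $F_T$ in the second. The probability that it lies in a small neighborhood of $F_U$ would then tend to 1 in one case and to 0 in the other. This contradicts the total variation bound. ∎

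## 5. DISCUSSION

We close with the limits of these results.

### 5.1 ASSUMPTIONS ON THE EFFECTS

Theorem 1 uses only the distribution of $\Theta$ and the regression of $\log S$ on $\Theta$. If B2 is dropped, the regression carries no information, and one is left with the classical problem of reconstruction from $\Theta$ alone. We do not know whether that is generally possible for $n=4$.

Our statements that four replicates are necessary concern models with unrestricted locations. They do not cover iid effects that are independent of the errors, where the dataset means carry further information.

### 5.2 THE REGULARITY CONDITIONS

A scale-invariant statistic that is linear in $\epsilon_1-\epsilon_3$ must contain negative powers of other differences, and R1 makes those powers integrable. Condition R2 allows the cf to be continued through its zeros. Theorem 2 needs neither condition, but we do not know whether they can be weakened to the same extent under B2.

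### 5.3 RATES AND COMPUTATION

The estimator of Section 4 is designed to establish consistency. We make no claim about its rate of convergence or its computational cost. The criterion $\|\hat\Gamma-\Gamma_G\|$ could be combined with the quantile search of HC, which would remove their first stage of estimating the scale distribution. How the two procedures compare when the scales are in fact independent of the errors remains to be studied.
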